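\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\fM}{\mathfrak M}
\newcommand{\sA}{\mathsf A}
\newcommand{\sT}{\mathsf T}
\newcommand{\qs}{q_{\mathrm{sel}}}
\newcommand{\qe}{q_{\mathrm{est}}}
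\newcommand{\dz}[1]{\|#1\|_{\mathbb Z}}

\title{Sharp Limits for Detecting Nonlinear Causality with Sparse Additive Models under Arbitrary Bounded Innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how weak a nonlinear Granger-causal link can be and still be recovered in a high dimensional sparse additive time series. We assume independent innovations and a coordinatewise density condition. For \emph{every} bounded innovation law of the parents, we find the minimax threshold for support recovery and the minimax rate for function estimation, up to constants. Both are read off one sequence, the maxima of $1/(1-|\varphi|^2)$ over unit intervals, where $\varphi$ is the characteristic function of the law. Its $\ell_2$ and $\ell_\infty$ norms give the threshold, and its $\ell_1$ norm gives the rate. The threshold of the white noise model holds throughout the high dimensional range if and only if the law satisfies Cram\'er's condition. When the dimension is polynomial in the sample size, this threshold holds for almost every law with seven atoms and for no law with six. The upper bounds allow feedback and need neither stationarity, joint mixing, nor a restricted eigenvalue condition.
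\end{abstract}

\section{Introduction}

A Granger-causal graph records which coordinates of a multivariate time series help to predict which others. Yang, Yu, Wang and Zhao \cite{YYWZ} proposed to learn this graph through the sparse additive model for time series (TS-SpAM),
\begin{equation}\label{eq:model}
X_i[t+1]=\sum_{j=1}^p f_{ij}(X_j[t])+\epsilon_i[t+1].
\end{equation}
Their oracle theorem makes two claims. The parent set $\cP_i=\{j:f_{ij}\not\equiv0\}$ is recovered, and links of smoothness $d$ are estimated from $n$ observations with squared error of order $n^{-2d/(2d+1)}$. The innovations are only required to be bounded, centered and i.i.d.\ over time. The density and mixing assumptions concern one coordinate at a time.

Such assumptions do not prevent a function of one coordinate from being equal to a function of another. The natural repair is to make the innovations independent across coordinates. In this paper we find exactly how much of each claim survives after this repair.

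\subsection{Motivations}

{\bfseries\noindent Why independent innovations?} In a regression problem, a joint condition on the design can simply be assumed. In \eqref{eq:model} the design is produced by the unknown links, so one would like to derive its properties from the noise. For linear links this works: independent innovations of variance $\sigma^2$ force the covariance of $X[t]$ to be at least $\sigma^2\mathrm{Id}$, whatever their law.

{\bfseries\noindent Why arbitrary laws?} For nonlinear links the law matters. Suppose that two parents have a common cause. An oscillation of frequency $\omega$ can then be attributed to one parent or the other only through the variance of $e^{\ii\omega\epsilon}$. For discrete or nearly discrete innovations, both allowed in \cite{YYWZ}, this variance almost vanishes on an irregular set of frequencies.

\subsection{Related Works}

{\bfseries\noindent Fitting SpAMs.} Besides \cite{YYWZ}, the closest work is by Zhou and Raskutti \cite{ZR}. They bound the prediction error of the sum in \eqref{eq:model} under joint mixing, building on the i.i.d.\ theory of \cite{RWY}. Guarantees for single components go back to Stone \cite{Stone}, who assumes a joint density bounded away from zero and infinity. Wahl \cite{Wahl} weakens this to a positive angle between the component spaces. High dimensional versions appear in \cite{HHW,GMW}, highly correlated covariates in \cite{JFF}, and unknown dependent designs in \cite{FGL}. In our setting the angle can be zero whenever Cram\'er's condition fails.

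{\bfseries\noindent Detecting weak components.} Sharp results are known in the Gaussian white noise model; see Butucea and Stepanova \cite{BS} for selection and Kotekal and Gao \cite{KG} for detection. For bounded sparsity, the critical squared signal size there is
\begin{equation}\label{eq:wn}
\rho_{\rm wn}^2=\Big(\frac{\sqrt{\log p}}{n}\Big)^{4d/(4d+1)}+\frac{\log p}{n}.
\end{equation}

{\bfseries\noindent Inverse problems.} In a Gaussian sequence model with unequal variances, estimation is governed by the $\ell_1$ norm of the variances and testing by their $\ell_2$ norm \cite{LLM}. Our formulas take this shape, although \eqref{eq:model} is neither diagonal nor periodic. Johnstone and Raimondo \cite{JR} showed that Diophantine approximation can decide a minimax rate, in periodic boxcar deconvolution. An innovation plays the part of an instrument in our model, and identification by iterating the shifts of a discrete instrument appears in \cite{DF}.

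\subsection{Our Contribution}

Our main result is the minimax threshold for recovering $\cP_i$, for every bounded innovation law and all $p\ge n$ (Theorem \ref{thm:sel}). The same analysis gives the minimax rate for estimating the links (Theorem \ref{thm:est}). The constants are uniform over all centered laws on $[-1,1]$ with variance bounded below. As a consequence, we obtain necessary and sufficient conditions for the threshold \eqref{eq:wn} and for the rate claimed in \cite{YYWZ}.

Two tools replace the restricted eigenvalue argument. One bounds the Schatten norms of the inverse information operator in terms of the characteristic function (Lemma \ref{lem:spec}). The other constructs predictable weights that attain this variance in all directions at once (Lemma \ref{lem:weights}).

\medskip\noindent\textbf{Notations}: We write $e_\omega(x)=e^{\ii\omega x}$ and $\widetilde h(\omega)=\int he_{-\omega}$. For a law $Q$, the norm of $L^2(Q)$ is $\|\cdot\|_Q$, its inner product is $\langle\cdot,\cdot\rangle$, and $Qh=\int h\,dQ$. For an operator, $\|\cdot\|_r$ is the $\ell_r$ norm of its singular values. Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on the parameters $d,R,L,B,\sigma,\kappa,s,\tau$ introduced below.

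\section{SpAMs with Independent Innovations}

We observe $X[0],\dots,X[n]$, fix the target $i$, and write $f_j=f_{ij}$ and $\cP=\cP_i$. Let $M_j[t]=X_j[t]-\epsilon_j[t]$ be the predictable part of coordinate $j$. Let $\cG_t$ be the $\sigma$-field generated by $X[0],\epsilon[1],\dots,\epsilon[t]$.

Fix $d>1/2$, $R>0$, $L\ge1$, $B\ge L+2$, $\sigma,\kappa\in(0,1]$ and integers $s,\tau\ge2$. Throughout, $n>2\tau$. Let $\nu$ be any centered law on $[-1,1]$ with variance at least $\sigma^2$. Let $U$ be uniform on $I=[-L,L]$ and let $\epsilon,\epsilon'\sim\nu$, all independent. We denote the law of $U+\epsilon$ by $Q$.

\begin{assumption}[The class $\fM(\nu,\rho)$]\label{asm}
~\\
(B1) The variables $\epsilon_j[t]$, $j\le p$, $t\ge1$, are independent of each other and of $X[0]$. For $j\in\cP$ they have law $\nu$. The target satisfies $\E e^{u\epsilon_i[t]}\le e^{u^2/2}$ for all $u\in\R$.

\noindent(B2) $|\cP|\le s$, and each $f_j$ lies in the set $\cF$ of continuous functions supported in $[-B,B]$ with
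\[
\int_{|\omega|\ge u}|\widetilde f(\omega)|^2d\omega\le R^2(1+u)^{-2d}\qquad\text{for all }u\ge0 .
\]
(B3) For $j\in\cP$, $t\ge\tau$ and Borel sets $A$, we have $\Pb(M_j[t]\in A\mid\cG_{t-\tau})\ge\kappa\,\Pb(U\in A)$.

\noindent(B4) $\Var_Q(f_j)\ge\rho^2$ for $j\in\cP$.
\end{assumption}

The set $\cF$ is a ball in the Besov space $B^d_{2,\infty}$. It contains Sobolev and H\"older balls of order $d$, so for suitable $R$ and $B$ it covers the links of \cite{YYWZ}, cut off outside the range of the data. The other rows of \eqref{eq:model} are unknown and need not be sparse or smooth. They may depend on the target.

Condition (B3) replaces the density and mixing assumptions (A6) and (A8) of \cite{YYWZ}. It is not implied by them, but it also concerns one coordinate at a time. For example, suppose that $j$ has a parent whose innovation has a density bounded below on an interval. Suppose also that, whatever the other inputs, $M_j[t]$ covers $I$ at bounded speed as that innovation crosses the interval. Then (B3) holds with $\tau=2$.

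We measure links by $\Var_Q$ because additive constants are not identifiable. For finitely supported $\nu$, this is equivalent to the squared $L^2$ norm of the centered link over the whole support of $Q$.

\subsection{A Confounded Network}\label{sec:net}

All our lower bounds use one stationary network, with target $i=p$ and $\cP\subseteq\{2,\dots,p-1\}$:
\begin{equation}\label{eq:net}
\begin{gathered}
X_1[t]=\epsilon_1[t]\sim\mathrm{Unif}(I),\qquad X_j[t]=X_1[t-1]+\epsilon_j[t],\quad\epsilon_j[t]\sim\nu\quad(1<j<p),\\
X_p[t]=\sum_{j\in\cP}f_j(X_j[t-1])+\epsilon_p[t].
\end{gathered}
\end{equation}
It satisfies (B3). Every coordinate is an i.i.d.\ sequence, and the whole process is $2$-dependent. None of the lower bounds is therefore caused by slow mixing.

This network shows that the oracle theorem of \cite{YYWZ} needs a further hypothesis. Take $L=\sqrt3$, let $\nu$ be uniform on $\{-1,1\}$, and let $\epsilon_p[t]$ be uniform on $I$. Let $g$ be the centered version of $\cos\pi x$, smoothly cut off outside the range. Then $g(X_2[t])=g(X_3[t])$, so the choices $(f_2,f_3)=(g,-g)$ and $(f_2,f_3)=(0,0)$ generate the same process. Both satisfy (A1)--(A8) of \cite{YYWZ}, and their graphs differ.

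\subsection{Resonance Weights}

Let $\varphi$ be the characteristic function of $\nu$, and put
\begin{equation}\label{eq:psi}
\psi(\omega)=1-|\varphi(\omega)|^2=\tfrac12\E\big|1-e^{\ii\omega(\epsilon-\epsilon')}\big|^2 .
\end{equation}
The second expression shows that $\sqrt\psi$ is even and subadditive. For integers $k,q\ge1$ and $r\in\{1,2,\infty\}$, define
\[
w_k=\max_{k\le\omega\le k+1}\frac1{\psi(\omega)}\in[1,\infty],\qquad W_r(q)=\|(w_1,\dots,w_q)\|_r .
\]
The sequence $(w_k)$ is bounded if and only if Cram\'er's condition $\limsup_{\omega\to\infty}|\varphi(\omega)|<1$ holds. In \eqref{eq:net} we have $\E|e_\omega(X_2[t])-e_\omega(X_3[t])|^2=2\psi(\omega)$. Without Cram\'er's condition, the two coordinates thus have maximal correlation one.

\subsection{A Substitute for Restricted Eigenvalues}

The information that an innovation carries about a function $h$ is measured by the quadratic form
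\[
\cE(h)=\E\Var\big(h(U+\epsilon)\mid U\big).
\]
Let $(h_k)_{k\in S}$ be bounded $\cG_{t-\tau}$-measurable functions, and let $j\in S\cap\cP$. Given $\cG_{t-1}$, the variables $h_k(X_k[t])$ are independent, so their variances add. Keeping the $j$-th variance and applying (B3) gives
\begin{equation}\label{eq:fresh}
\E\Big[\Big(\sum_{k\in S}h_k(X_k[t])\Big)^2\Bigm|\cG_{t-\tau}\Big]\ge\kappa\,\cE(h_j).
\end{equation}
This is the only property of the design that we use.

Fix a resolution $q\ge2$. Let $\cH$ be the Hilbert space of real functions with norm
\[
\|h\|_\cH^2=\frac1{2\pi}\int\Big\{(1+|\omega|)^{d+1/2}+q^{2d}\mathbf 1(|\omega|\ge q/2)\Big\}|\widetilde h(\omega)|^2d\omega .
\]
By Cauchy--Schwarz, $\|h\|_\infty^2\le\|h\|_\cH^2/(\pi(d-\frac12))$.

Divide $[-L-1,L+1]$ into $q$ equal cells. Let $\cV\subset L^2(Q)$ consist of the piecewise polynomials of degree at most $\lfloor d\rfloor$ on these cells with $Q$-mean zero. Let $\Pi$ be the orthogonal projection onto $\cV$. Fix a polynomial $\phi$ with $\int_0^1\phi(u)u^kdu=\mathbf 1(k=0)$ for $0\le k\le\lfloor d\rfloor$, and set
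\[
\sA h(x)=\int_0^1\phi(u)\,h\big(x-\sgn(x)u/q\big)\,du,\qquad \sT=\Pi\sA .
\]
The operator $\sT$ annihilates constants, and $\dim\cV\le Cq$.

\begin{lemma}[Approximation]\label{lem:approx}
Every $f\in\cF$ satisfies $\|f\|_\cH\le C$ and $\|\sT f-(f-Qf)\|_Q\le Cq^{-d}$.
\end{lemma}

For $\lambda\ge1$, define a positive semidefinite operator $\Sigma$ on $\cV$ by
\begin{equation}\label{eq:Sigma}
\|y\|_\Sigma^2=\langle y,\Sigma y\rangle=\sup_{0\ne h\in\cH}\frac{\langle y,\sT h\rangle^2}{n\cE(h)+\lambda\|h\|_\cH^2}.
\end{equation}
The right side is a squared dual Hilbert norm, hence a quadratic form in $y$. It will bound the variance of our estimator in the direction $y$.

\begin{lemma}[Spectrum of the inverse information]\label{lem:spec}
If $W_\infty(q-1)<\infty$, then for $r\in\{1,2,\infty\}$,
\[
\|\Sigma\|_r\le C\Big(\frac{W_r(q-1)}n+\frac{q^{-2d}}\lambda\Big).
\]
\end{lemma}

The proof has two ideas. A function with small $\cE(h)$ is close to a periodic function, whose period is the difference of two typical innovations. This brings in $\psi$, even though $\cE$ lives on a bounded interval. Next, the difference of two resonant frequencies is again resonant. Frequencies below $q$ therefore control each later block of frequencies, with one exception per block.

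\section{Main Results: Minimax Limits}

Define two critical resolutions:
\begin{align*}
\qs&=\min\Big\{q\ge1:\ q^{2d}\big(W_2(q)\sqrt{\log p}+W_\infty(q)\log p\big)\ge n\Big\},\\
\qe&=\min\big\{q\ge1:\ q^{2d}\,W_1(q)\ge n\big\}.
\end{align*}
Procedures may depend on $\nu$ and on the fixed parameters.

\begin{theorem}[Support recovery]\label{thm:sel}
Let $p\ge\max(n,20)$. There are constants $C_*,c_*>0$, not depending on $n$, $p$ or $\nu$, such that:
\begin{itemize}
\item[(a)] Some selector satisfies $\Pb(\widehat\cP=\cP)\ge1-p^{-1}$ for every model in $\fM(\nu,C_*\qs^{-d})$.
\item[(b)] Every selector satisfies $\Pb(\widehat\cP\ne\cP)\ge1/2$ for some model in $\fM(\nu,c_*\qs^{-d})$.
\end{itemize}
\end{theorem}

We call $\qs^{-2d}$ the \emph{recovery threshold}. The risk of an estimator of the links is $\E\sum_{j=1}^p\Var_Q(\widehat f_j-f_j)$.

\begin{theorem}[Function estimation]\label{thm:est}
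Let $p\ge4$.
\begin{itemize}
\item[(a)] Given $\cP$, some estimator has risk at most $C\qe^{-2d}$ on $\fM(\nu,0)$. If $p\ge\max(n,20)$, the same bound is attainable on $\fM(\nu,C_*\qs^{-d})$ without knowing $\cP$.
\item[(b)] Every estimator, even one that is given $\cP$, has risk at least $c\,\qe^{-2d}$ for some model in $\fM(\nu,c)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix $\nu$, and allow constants to depend on it.
\begin{itemize}
\item[(a)] The recovery threshold is of order $\rho^2_{\rm wn}$ throughout $n\le p\le e^n$ if and only if $\nu$ satisfies Cram\'er's condition.
\item[(b)] The estimation rate is of order $n^{-2d/(2d+1)}$ if and only if $W_1(q)=O(q)$.
\end{itemize}
\end{corollary}

The links used in the lower bounds lie in a Sobolev ball. On the smaller H\"older ball we lose at most a logarithm.

\begin{proposition}\label{prop:holder}
Write $d=l+\alpha$ with $l$ an integer and $\alpha\in(0,1]$. Require in addition that each $f_j^{(l)}$ be $\alpha$-H\"older with constant $R$. Then both lower bounds hold with $q^{-2d}$ replaced by $q^{-2d}/\log(2q)$, where $q=\qs$ and $q=\qe$ respectively. There is no loss for selection if $W_2(\qs)=O(W_\infty(\qs)\sqrt{\log p})$, and none for estimation if $W_1(\qe)=O(W_\infty(\qe))$.
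\end{proposition}

For finitely supported $\nu$, the hard instances satisfy the density assumption (A6) of \cite{YYWZ} at every coordinate except the target, which has no children. The target noise is bounded in Theorem \ref{thm:est}(b). It is Gaussian in Theorem \ref{thm:sel}(b), so that bound concerns the sub-Gaussian extension announced in \cite{YYWZ}.

\section{Estimation and Selection Algorithms}

Under feedback, least squares weights depend on the noise that they multiply. We use weights that depend only on the past. Predictable weights were used for adaptive linear models by Deshpande, Mackey, Syrgkanis and Taddy \cite{DMST}. Choosing weights to balance a Hilbert ball is the idea behind minimax linear estimation; see \cite{HW}.

\subsection{Predictable Balancing Weights}

Let $N=\lfloor(n-1)/(2\tau)\rfloor$. For $b\le2N$, put $Z_b=X[b\tau]$, $Y_b=X_i[b\tau+1]$ and $\xi_b=\epsilon_i[b\tau+1]$. Fix a set $S$ with $|S|\le2s$ and an index $j\in S$.

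For $h\in\cH^S$ write $h(z)=\sum_{k\in S}h_k(z_k)$. Let $K_b\in\cH^S$ represent the functional $h\mapsto h(Z_b)$. Then $\|K_b\|^2\le\bar K:=2s/(\pi(d-\frac12))$. For $y\in\cV$, let $\ell_y\in\cH^S$ represent $h\mapsto\langle y,\sT h_j\rangle$. With step size $\eta=1/(\bar K\lambda)$ and $v_0=0$, iterate
\begin{equation}\label{eq:rec}
u_b=v_{b-1}+\ell_y,\qquad v_b=u_b-\eta\,u_b(Z_b)K_b,\qquad b=1,\dots,N.
\end{equation}
The iterates are linear in $y$. We may therefore define weights $\gamma_b\in\cV$ and an estimator by
\[
\langle\gamma_b,y\rangle=\frac\eta N\,u_b(Z_b)\quad\text{for all }y\in\cV,\qquad \widehat g=\sum_{b=1}^N\gamma_bY_b .
\]
Here $u_b$ is $\cG_{(b-1)\tau}$-measurable and $\gamma_b$ is $\cG_{b\tau}$-measurable. Summing \eqref{eq:rec} gives $v_N=N\ell_y-\eta\sum_bu_b(Z_b)K_b$. If $S\supseteq\cP$ and $f=(f_k)_{k\in S}$, it follows that
\begin{equation}\label{eq:err}
\langle\widehat g-\sT f_j,y\rangle=-\frac1N\langle v_N(y),f\rangle_{\cH^S}+\sum_{b=1}^N\langle\gamma_b,y\rangle\xi_b .
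\end{equation}
Both terms are controlled by the observable quadratic form
\[
\mathcal D(y)=\frac{\|v_N(y)\|^2}{\lambda N^2}+\sum_{b=1}^N\langle\gamma_b,y\rangle^2 .
\]

\begin{lemma}[Balance]\label{lem:weights}
There is a constant $C_1$ such that the following hold whenever $j\in S\cap\cP$.
\begin{itemize}
\item[(a)] If $\lambda=1$, then $\E\,\mathcal D(y)\le C_1\|y\|_\Sigma^2$ for every $y\in\cV$.
\item[(b)] The event $\Omega=\{\mathcal D(y)\le C_1\|y\|_\Sigma^2\text{ for all }y\in\cV\}$ has probability at least $1-e^{-\lambda}\dim\cV$.
\end{itemize}
\end{lemma}

\subsection{Selection Scheme}\label{sec:scheme}

Take $q=\qs$ and $\lambda=C_0\log p$. The constants $C_0$ and $C_2$ are fixed in the proof.
\begin{enumerate}
\item For each $S$ with $|S|\le2s$ and each $j\in S$, run \eqref{eq:rec} on $b=1,\dots,N$. Run it afresh on $b=N+1,\dots,2N$. Call the two estimators $\widehat g,\widehat g'$ and the two balance events $\Omega,\Omega'$.
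\item \emph{Flag} $(S,j)$ if $\Omega$ and $\Omega'$ both occur and $\langle\widehat g,\widehat g'\rangle>C_2q^{-2d}$.
\item \emph{Accept} a set $A$ with $|A|\le s$ if no pair with $S\supset A$ and $j\in S\setminus A$ is flagged. Return a smallest accepted set, or the empty set if there is none.
\end{enumerate}
Because balance is checked on the data, we need no density condition on coordinates outside $\cP$.

\section{Examples}

\subsection{Finitely Supported Innovations}

Let $\nu$ have $m\ge3$ atoms $a_0<\dots<a_{m-1}$. Put $D=m-2$ and
\[
\vartheta=\Big(\frac{a_k-a_0}{a_{m-1}-a_0}\Big)_{k=1}^D .
\]
Let $\dz{\cdot}$ denote the sup-norm distance to the integer lattice. The vector $\vartheta$ is \emph{badly approximable} if $\inf_{b\ge1}b^{1/D}\dz{b\vartheta}>0$, where $b$ runs over the integers. Such vectors exist in every dimension \cite{Schmidt}.

\begin{corollary}\label{cor:atoms}
Let $n\le p\le e^n$, and allow constants to depend on $\nu$. For every law with $m$ atoms, the recovery threshold is at least of order
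\begin{equation}\label{eq:atoms}
\Big(\frac{\log p}n\Big)^{dD/(dD+1)}+\Big(\frac{\sqrt{\log p}}n\Big)^{4d/(4d+1)},
\end{equation}
and the estimation risk is at least of the order in Table \ref{tab}. Both orders are exact if $\vartheta$ is badly approximable. The last row of the table also holds for Lebesgue almost every $\vartheta$.
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}\hline
Atoms & Recovery threshold & Estimation rate\\\hline
3 & $(\log p/n)^{d/(d+1)}$ & $n^{-d/(d+1)}$\\
4 & $(\log p/n)^{2d/(2d+1)}$ & $(\log n/n)^{2d/(2d+1)}$\\
5 & $(\log p/n)^{3d/(3d+1)}$ & $n^{-2d/(2d+1)}$\\
6 & $(\log p/n)^{4d/(4d+1)}$ & $n^{-2d/(2d+1)}$\\
$\ge7$ & $(\sqrt{\log p}/n)^{4d/(4d+1)}$ & $n^{-2d/(2d+1)}$\\\hline
\end{tabular}
\caption{Minimax orders for badly approximable atoms when $n\le p\le n^{O(1)}$.}\label{tab}
\end{table}

With seven generic atoms, causal links are thus as easy to detect as in white noise, although two parents may have maximal correlation one. For a lattice law, including any law with two atoms, some $w_k$ is infinite and neither quantity tends to zero.

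The requirement $L\ge1$ cannot be lowered. Let $L<1$, and let the atoms be $-1,2\vartheta-1,1$ with $\vartheta$ irrational. On the circle $\R/2\mathbb Z$, choose $x_0$ and $k$ so that $x_0$ and $x_0+2k\vartheta$ lie outside the arc $I-1$, while some intermediate point $x_0+2b\vartheta$ lies in its interior. For a narrow smooth bump $\chi$ on this circle, put $g(x)=\sum_{b=1}^k\chi(x-x_0-2b\vartheta)$. The difference $g(x+2\vartheta)-g(x)$ telescopes and vanishes on the arc. Hence $g(X_2[t])=g(X_3[t])$ in \eqref{eq:net}, although $\Var_Q(g)>0$.

\subsection{Nearly Discrete Innovations}

The effect is also present for laws with a density. Let $\nu$ be the law of a fair choice of $\pm\frac12$ plus an independent uniform variable on $[-\delta,\delta]$, with $0<\delta\le\frac12$. Then $\psi(\omega)\asymp\sin^2(\omega/2)+\min(1,\delta^2\omega^2)$, so $W_r(q)\asymp q^{1/r}+\delta^{-2}$ for $q\ge6$. Uniformly in $\delta$, the threshold and the estimation rate are of order
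\[
\min\Big\{1,\ \rho_{\rm wn}^2+\frac{\log p}{n\delta^2}\Big\}\qquad\text{and}\qquad\min\Big\{1,\ n^{-2d/(2d+1)}+\frac1{n\delta^2}\Big\}.
\]

\section{Conclusions}

For TS-SpAMs with independent innovations, three norms of one sequence determine the limits of support recovery and of function estimation. They show when the time series behaves like a well-conditioned regression, and what is lost otherwise. Our selector uses $\nu$ and searches over $O(p^{2s})$ sets. We have not shown that a penalized method such as that of \cite{YYWZ} attains the threshold. The case $p=n^{o(1)}$ and the logarithmic gap in Proposition \ref{prop:holder} also remain open.

{\small
\begin{thebibliography}{99}
\bibitem{BS} C. Butucea and N. Stepanova. Adaptive variable selection in nonparametric sparse additive models. \emph{Electron. J. Stat.} 11, 2017.
\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. \emph{ICML}, 2018.
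\bibitem{DF} X. D'Haultf{\oe}uille and P. F\'evrier. Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 2015.
\bibitem{FGL} B. Ferrere, F. Gamboa and J.-M. Loubes. Minimax additive regression under unknown dependent designs. arXiv:2609.39212, 2026.
\bibitem{GMW} K. Gregory, E. Mammen and M. Wahl. Statistical inference in sparse high-dimensional additive models. \emph{Ann. Statist.} 49, 2021.
\bibitem{HW} D. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 2021.
\bibitem{HKZ} D. Hsu, S. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.} 17, 2012.
\bibitem{HHW} J. Huang, J. Horowitz and F. Wei. Variable selection in nonparametric additive models. \emph{Ann. Statist.} 38, 2010.
\bibitem{Ingham} A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.} 41, 1936.
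\bibitem{JFF} J. Jiang, Y. Fan and J. Fan. Estimation in additive models with highly or nonhighly correlated covariates. \emph{Ann. Statist.} 38, 2010.
\bibitem{JR} I. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.} 32, 2004.
\bibitem{KG} S. Kotekal and C. Gao. Minimax signal detection in sparse additive models. arXiv:2304.09398, 2023.
\bibitem{LLM} B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. \emph{Electron. J. Stat.} 6, 2012.
\bibitem{RWY} G. Raskutti, M. Wainwright and B. Yu. Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{Schmidt} W. M. Schmidt. \emph{Diophantine Approximation}. Springer, 1980.
\bibitem{Stone} C. Stone. Additive regression and other nonparametric models. \emph{Ann. Statist.} 13, 1985.
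\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Wahl} M. Wahl. A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088, 2014.
\bibitem{YYWZ} Y. Yang, A. W. Yu, Z. Wang and T. Zhao. Detecting nonlinear causality in multivariate time series with sparse additive models. arXiv:1803.03919, 2018.
\bibitem{ZR} H. H. Zhou and G. Raskutti. Non-parametric sparse additive auto-regressive network models. arXiv:1801.07644, 2018.
\end{thebibliography}}

\section{Appendix: Proofs}

\subsection{Auxiliary Lemmas}

For $h\in\cH$ and $z,z'\in[-1,1]$, put
\[
\delta(z,z')=\|h(\cdot+z)-h(\cdot+z')\|_{L^2(I)},\qquad\Phi_h(z)=\int\delta(z,z')^2\,\nu(dz').
\]
Then $\delta$ is a pseudometric and $\int\Phi_h\,d\nu=4L\,\cE(h)$.

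\begin{lemma}[Periodization]\label{lem:per}
Let $z_0,z_1\in[-1,1]$ satisfy $a:=z_1-z_0\ge\sigma$, and put $\omega_l=2\pi l/a$. For every $h\in\cH$ there is a continuous $a$-periodic function $g$, with Fourier series $\sum_{l\in\mathbb Z}c_le_{\omega_l}$, such that
\begin{align}
\|h-g\|_Q^2+\sum_l|c_l|^2\psi(\omega_l)&\le C\{\Phi_h(z_0)+\Phi_h(z_1)\},\label{eq:per1}\\
\sum_{|\omega_l|\ge q}|c_l|^2&\le Cq^{-2d}\|h\|_\cH^2.\label{eq:per2}
\end{align}
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_h(z_0)+\Phi_h(z_1)$. The triangle inequality gives $\delta(z_0,z_1)^2\le2\Phi$.

{\bfseries\noindent Step 1: Construction.} The interval $J=[z_0-L,z_1+L]$ has length $2L+a\ge2a$. Rescaling a fixed smooth partition of unity gives a smooth $\chi$ supported in $J$, with $0\le\chi\le1$ and $\sum_l\chi(\cdot+la)=1$. Each derivative of $\chi$ is bounded uniformly in $a\in[\sigma,2]$. Put $g=\sum_l(\chi h)(\cdot+la)$. For $x\in J$,
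\[
g(x)-h(x)=\sum_l\chi(x+la)\{h(x+la)-h(x)\}.
\]
Only terms with $x+la\in J$ contribute, and these have $|l|\le C$. Each such difference telescopes into increments $h(u+a)-h(u)$ with $u\in I+z_0$. Hence
\begin{equation}\label{eq:onJ}
\|g-h\|^2_{L^2(J)}\le C\delta(z_0,z_1)^2\le C\Phi .
\end{equation}

{\bfseries\noindent Step 2: Proof of \eqref{eq:per1}.} Any $z\in[-1,1]$ is within $2-a$ of $[z_0,z_1]$. So $\{u\in I:u+z\in J\}$ is an interval of length at least $2L-(2-a)\ge a$, and it contains a full period. On this interval $u+z_0\in J$ as well. Therefore
\[
\int_0^a|g(u+z)-g(u+z_0)|^2du\le3\delta(z,z_0)^2+6\|g-h\|_{L^2(J)}^2 .
\]
Integrate in $z$, and use \eqref{eq:onJ} and Parseval's identity:
\begin{equation}\label{eq:gen}
a\sum_l|c_l|^2\,\E|e_{\omega_l}(\epsilon)-e_{\omega_l}(z_0)|^2=\int\!\!\int_0^a|g(u+z)-g(u+z_0)|^2du\,\nu(dz)\le C\Phi .
\end{equation}
The expectation is at least the variance of $e_{\omega_l}(\epsilon)$, which is $\psi(\omega_l)$. This bounds the sum in \eqref{eq:per1}. Next,
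\[
(h-g)(u+z)=\{h(u+z)-h(u+z_0)\}+(h-g)(u+z_0)-\{g(u+z)-g(u+z_0)\}.
\]
Square this identity and integrate over $u\in I$ and $z\sim\nu$. The three terms contribute at most $C\Phi$ each, by the definition of $\Phi$, by \eqref{eq:onJ} and by \eqref{eq:gen}. For the last term we use that $I$ is covered by $C$ periods.

{\bfseries\noindent Step 3: Proof of \eqref{eq:per2}.} We have $c_l=a^{-1}\widetilde{\chi h}(\omega_l)$. Split $h=h_0+h_1$, where $\widetilde{h_0}=\widetilde h\,\mathbf 1(|\omega|<q/2)$. The map $h\mapsto g$ is bounded from $L^2(\R)$ to $L^2[0,a]$. So $h_1$ contributes at most $C\|h_1\|_2^2\le Cq^{-2d}\|h\|_\cH^2$. For $|\omega|\ge q$, the convolution formula and the smoothness of $\chi$ give
\[
|\widetilde{\chi h_0}(\omega)|^2\le C\|h_0\|_2^2\int_{|u|\ge|\omega|/2}|\widetilde\chi(u)|^2du\le C\|h\|_\cH^2|\omega|^{-2d-2}.
\]
Summing over $|\omega_l|\ge q$ completes the proof.
\end{proof}

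The next lemma is a standard application of Tropp's method.

\begin{lemma}\label{lem:matrix}
Let $B_b$ be adapted symmetric $k\times k$ matrices with $0\preceq B_b\preceq\mathrm{Id}$. With probability at least $1-ke^{-\lambda}$, for all $m$,
\[
\frac12\sum_{b\le m}\E_{b-1}B_b\preceq\sum_{b\le m}B_b+\lambda\,\mathrm{Id}.
\]
\end{lemma}

\begin{proof}
Since $e^{-B_b}\preceq\mathrm{Id}-B_b/2$, we have $\log\E_{b-1}e^{-B_b}\preceq-\frac12\E_{b-1}B_b$. For a fixed symmetric $H$ and a random symmetric $X$, one has $\E\tr e^{H+X}\le\tr\exp(H+\log\E e^X)$ \cite[Corollary 3.3]{Tropp}. So $\tr\exp\sum_{b\le m}(\frac12\E_{b-1}B_b-B_b)$ is a nonnegative supermartingale starting at $k$. By the maximal inequality, it reaches $e^\lambda$ with probability at most $ke^{-\lambda}$.
\end{proof}

For the lower bounds, let $\zeta_k$ minimize $\psi$ on $[k,k+1]$. Partition $\{1,\dots,q\}$ into at most eight \emph{classes}: the singletons $\{1\},\{2\},\{3\}$, and the residue classes modulo $5$ of the remaining indices. Fix a smooth $\chi_0$ supported in $[-B,B]$ and equal to one on $[-L-1,L+1]$. For a class $A$ and $\theta\in\R^A$, put
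\[
P_\theta(x)=\sum_{k\in A}\theta_k\cos\zeta_kx,\qquad g_\theta=\chi_0\cdot(P_\theta-QP_\theta).
\]

We also record the shape of the density $Q'(x)=\nu([x-L,x+L])/(2L)$. Since $L\ge1$, it is nondecreasing for $x\le0$ and nonincreasing for $x\ge0$. Both $\nu([0,1])$ and $\nu([-1,0])$ are at least $\E|\epsilon|/2\ge\sigma^2/2$. Hence
\begin{equation}\label{eq:dens}
Q'\le\frac1{2L}\ \text{ on }\R,\qquad Q'\ge\frac{\sigma^2}{4L}\ \text{ on }I.
\end{equation}

\begin{lemma}\label{lem:cos}
For every class $A$ and $\theta\in\R^A$,
\begin{gather*}
c\|\theta\|_2^2\le\Var_Q(g_\theta)\le C\|\theta\|_2^2,\qquad\int(1+|\omega|)^{2d}|\widetilde{g_\theta}|^2\le Cq^{2d}\|\theta\|_2^2,\\
\E\{g_\theta(U+\epsilon)-g_\theta(U+\epsilon')\}^2\le C\sum_{k\in A}\theta_k^2\psi(\zeta_k).
\end{gather*}
\end{lemma}

\begin{proof}
We use Ingham's inequalities \cite{Ingham}: if the real numbers $\mu_k$ are $4$-separated and $T\ge1$, then $\int_{-T}^T|\sum_k\alpha_ke_{\mu_k}|^2\asymp\sum_k|\alpha_k|^2$, with constants depending only on $T$.

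For a residue class, the frequencies $0,\pm\zeta_k$ are $4$-separated, so the first claim follows from \eqref{eq:dens}. For a singleton it follows from \eqref{eq:dens} and compactness, since $\zeta_k\in[1,4]$.

The upper inequality gives $\|g_\theta^{(u)}\|_2\le Cq^u\|\theta\|_2$ for $u=0$ and $u=\lceil d\rceil$. H\"older's inequality in the frequency domain then gives the second claim.

Finally, the difference in the third claim is the real part of $\sum_k\theta_k\{e_{\zeta_k}(\epsilon)-e_{\zeta_k}(\epsilon')\}e_{\zeta_k}(U)$. Apply the upper inequality in $U$, and then \eqref{eq:psi}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:approx}}

Write $f=\sum_{m\ge0}f^{[m]}$, where $f^{[m]}$ has spectrum in $\{2^m\le1+|\omega|<2^{m+1}\}$. Then $\|f^{[m]}\|_2\le C2^{-md}$. Since $d+\frac12<2d$, this and (B2) at $u=q/2$ give $\|f\|_\cH\le C$.

Let $k=\lfloor d\rfloor+1$. Both $\sA$ and piecewise polynomial approximation reproduce polynomials of degree less than $k$, and both are bounded on $L^2$. By Taylor's formula, their $L^2$ errors on $f^{[m]}$ are at most $C\min\{1,(2^m/q)^k\}2^{-md}$. These errors sum to at most $Cq^{-d}$, because $k>d$. Now use \eqref{eq:dens} and
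\[
\|\sT f-(f-Qf)\|_Q\le\|\sA f-f\|_Q+\|\Pi f-(f-Qf)\|_Q.\tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:spec}}

{\bfseries\noindent Step 1: The smoother.} The operator $\sA$ averages toward the origin. By \eqref{eq:dens} and the monotonicity of $Q'$, we have $Q'(x')\ge\sigma^2Q'(x)/2$ whenever $x'$ is in the averaging window of $x$. Identify $L^2(Q)$ with a subspace of $L^2(\R)$ through $h\mapsto h\sqrt{Q'}$. Then $\sA$ has a kernel bounded by $Cq\mathbf 1(|x-x'|\le1/q)$ on a bounded set. So $\|\sA\|_\infty\le C$ and $\|\sA\|_2^2\le Cq$. With the adjoint taken in $L^2(Q)$, it follows that
\begin{equation}\label{eq:TT}
\|\sT\sT^*\|_r\le Cq^{1/r}\le CW_r(q-1).
\end{equation}
On each half-line, $\sA$ multiplies $e_\omega$ by $\int_0^1\phi(u)e^{\mp\ii\omega u/q}du$, which has modulus at most $C/(1+|\omega|/q)$. Let $\mathbf 1_\pm$ be the indicators of the half-lines. For $y\in\cV$ we get
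\begin{equation}\label{eq:local}
|\langle y,\sT e_\omega\rangle|^2\le C(1+|\omega|/q)^{-2}\sum_\pm|\langle y,\mathbf 1_\pm e_\omega\rangle|^2 .
\end{equation}

{\bfseries\noindent Step 2: Reduction to one period.} For $a\in[\sigma,2]$ and $\omega_l=2\pi l/a$, define $\Sigma_a$ on $\cV$ by
\[
\langle y,\Sigma_ay\rangle=\frac{\|\sT^*y\|_Q^2}n+\sum_{l\ne0}\frac{|\langle y,\sT e_{\omega_l}\rangle|^2}{n\psi(\omega_l)+\lambda q^{2d}\mathbf 1(|\omega_l|\ge q)} .
\]
The denominators are positive, because $|\omega_l|\ge\pi$ and $W_\infty(q-1)<\infty$. Decompose $h=(h-g)+\sum_lc_le_{\omega_l}$ as in Lemma \ref{lem:per}; the series converges in $L^2(Q)$. Since $\sT e_0=0$, that lemma and Cauchy--Schwarz give
\[
|\langle y,\sT h\rangle|\le C\langle y,\Sigma_{z_1-z_0}y\rangle^{1/2}\big\{n\Phi_h(z_0)+n\Phi_h(z_1)+\lambda\|h\|_\cH^2\big\}^{1/2}.
\]
As $\E(\epsilon-\epsilon')^2\ge2\sigma^2$ and $|\epsilon-\epsilon'|\le2$, we have $\Pb(\epsilon'-\epsilon\ge\sigma)\ge\sigma^2/8$. Let $(z_0,z_1)$ have the law of $(\epsilon,\epsilon')$ given this event. Then $\E\{\Phi_h(z_0)+\Phi_h(z_1)\}\le C\cE(h)$. Averaging the last display and applying Cauchy--Schwarz again yields $\Sigma\preceq C\,\E\,\Sigma_{z_1-z_0}$. Schatten norms are convex, and monotone on positive operators. It therefore suffices to bound $\|\Sigma_a\|_r$ uniformly in $a$.

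{\bfseries\noindent Step 3: Counting resonances.} The density $Q'$ is bounded and its support is covered by $C$ periods. By Bessel's inequality, the maps $y\mapsto(\langle y,\mathbf 1_\pm e_{\omega_l}\rangle)_l$ have norm at most $C$ from $L^2(Q)$ to $\ell_2$. So \eqref{eq:TT} and \eqref{eq:local} give
\[
\|\Sigma_a\|_r\le\frac{CW_r(q-1)}n+C\|(\alpha_l)_{l\ge1}\|_r,\qquad\alpha_l=\frac{(1+\omega_l/q)^{-2}}{n\psi(\omega_l)+\lambda q^{2d}\mathbf 1(\omega_l\ge q)} .
\]
The $\omega_l$ are $\pi$-separated, so they lie in distinct unit intervals. Those in $(0,q)$ therefore contribute at most $W_r(q-1)/n$.

For $m\ge1$, consider the block $mq\le\omega_l<(m+1)q$, and let $l^*$ minimize $\psi(\omega_l)$ in it. Then $\alpha_{l^*}\le m^{-2}q^{-2d}/\lambda$. For every other $l$ in the block, subadditivity of $\sqrt\psi$ gives
\[
\psi(\omega_{l-l^*})\le4\psi(\omega_l),\qquad0<|\omega_{l-l^*}|<q .
\]
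Each value of $|l-l^*|$ occurs at most twice. The block thus has $\ell_r$ norm at most
\[
m^{-2}\big\{q^{-2d}/\lambda+8W_r(q-1)/n\big\}.
\]
Summing over $m$ proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:weights}}

If $\|y\|_\Sigma=0$, then $\ell_y=0$ and all iterates vanish. We may thus work on $\cV/\ker\Sigma$, with $\|\cdot\|_\Sigma$ as its Euclidean norm. Let $\|y\|_\Sigma\le1$. By \eqref{eq:Sigma}, for $h\in\cH^S$,
\[
\langle\ell_y,h\rangle_{\cH^S}^2\le n\cE(h_j)+\lambda\|h\|^2 .
\]
Since $\cE(h_j)\le C\|h\|^2$ and $n\le CN$, this implies $\|\ell_y\|^2\le C\lambda N$.

Because $\eta\|K_b\|^2\le1$, the recursion \eqref{eq:rec} gives
\[
\|v_b\|^2+\eta\,u_b(Z_b)^2\le\|u_b\|^2\le\|v_{b-1}\|^2+2\langle\ell_y,u_b\rangle_{\cH^S}.
\]
Put $\Gamma_m=\sum_{b\le m}u_b(Z_b)^2$ and $J_m=\|v_m\|^2+\eta\Gamma_m$. Summing and applying Cauchy--Schwarz, we get for $m\le N$
\begin{equation}\label{eq:J}
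J_m\le2\sqrt N\Big\{\sum_{b\le m}\big(n\cE(u_{b,j})+\lambda\|u_b\|^2\big)\Big\}^{1/2}.
\end{equation}
Also $\mathcal D(y)\le CJ_N/(\lambda N^2)$. It remains to bound $J_N$ by $C\lambda N^2$.

{\bfseries\noindent Part (a).} Let $J^*=\max_{m\le N}\E J_m$. This is finite, since $\|u_b\|\le b\|\ell_y\|$. By \eqref{eq:fresh}, $\sum_b\E\,\cE(u_{b,j})\le\E\Gamma_N/\kappa\le CJ^*$. Moreover $\E\|u_b\|^2\le2J^*+CN$. Jensen's inequality in \eqref{eq:J} gives $J^*\le CN(J^*+N)^{1/2}$, and so $J^*\le CN^2$.

{\bfseries\noindent Part (b).} Let $\Theta=C_3\lambda N^2$, with $C_3$ to be chosen. Let $T$ be the first $b\le N$ for which $\sup_{\|y\|_\Sigma\le1}\|u_b(y)\|^2>\Theta$, and let $T=\infty$ if there is none. The event $\{b<T\}$ lies in $\cG_{(b-1)\tau}$. The quadratic forms
\[
B_b(y)=\frac{u_b(y)(Z_b)^2}{\bar K\Theta}\,\mathbf 1(b<T)
\]
are adapted to $(\cG_{b\tau})_b$ and lie between $0$ and $\|y\|_\Sigma^2$. Apply Lemma \ref{lem:matrix} and \eqref{eq:fresh}. With probability at least $1-e^{-\lambda}\dim\cV$, for all $m\le N$ with $m<T$ and all $\|y\|_\Sigma\le1$,
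\[
\frac\kappa2\sum_{b\le m}\cE(u_{b,j})\le\Gamma_m+\lambda\bar K\Theta\le\lambda\bar K(J_m+\Theta).
\]
On this event, \eqref{eq:J} gives
\[
J_m\le CN\sqrt{\lambda(J_m+\Theta)}\le CC_3^{-1/2}(J_m+\Theta),
\]
where $C$ does not depend on $C_3$. Choose $C_3$ so large that this forces $J_m\le\Theta/4$, and that $\|\ell_y\|^2\le\Theta/4$. For $m<\min(T,N)$ we then have $\|u_{m+1}\|\le\|v_m\|+\|\ell_y\|\le\sqrt\Theta$, so $m+1<T$. Induction from $m=0$ gives $T>N$ and $J_N\le\Theta/4$.\qed

\subsection{Proof of Theorem \ref{thm:sel}(a)}

If $\qs=1$ and $C_*$ is large, then (B2) and (B4) force $\cP=\emptyset$, and there is nothing to prove. Let $q=\qs\ge2$. The inequality defining $\qs$ fails at $q-1$. Hence $q\le n$, and Lemma \ref{lem:spec} gives
\begin{equation}\label{eq:size}
\sqrt\lambda\,\|\Sigma\|_2+\lambda\|\Sigma\|_\infty\le Cq^{-2d}.
\end{equation}

{\bfseries\noindent Step 1: Error of one run.} Fix $S\supseteq\cP$ and any $j\in S$, and put $g=\sT f_j$. Write $\widehat g-g=\beta+\Xi$, where $\Xi=\sum_b\gamma_b\xi_b$. By \eqref{eq:err} and Lemma \ref{lem:approx}, on $\Omega$ we have
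\begin{equation}\label{eq:bias}
|\langle\beta,y\rangle|\le C\sqrt\lambda\,\|y\|_\Sigma\qquad\text{for all }y\in\cV .
\end{equation}
By (B1), the process $\exp\sum_{b\le m}\{\langle\gamma_b,y\rangle\xi_b-\frac12\langle\gamma_b,y\rangle^2\}$ is a supermartingale. So for each fixed $y$,
\begin{equation}\label{eq:mgf}
\E\big[\mathbf 1_\Omega\,e^{\langle\Xi,y\rangle}\big]\le e^{C_1\|y\|_\Sigma^2/2}.
\end{equation}
Thus, for fixed $y$, the following holds on $\Omega$ outside an event of probability $2e^{-\lambda}$:
\begin{equation}\label{eq:lin}
|\langle\widehat g-g,y\rangle|\le C\sqrt\lambda\,\|y\|_\Sigma .
\end{equation}

To bound the norm of the error, we use Gaussian integration as in \cite{HKZ}. We may assume $\Sigma\ne0$. Let $G$ be an independent standard Gaussian vector in $\cV$, and let $\mu=1/(4C_1\|\Sigma\|_\infty^2)$. Taking $y=\sqrt{2\mu}\,\Sigma^{1/2}G$ in \eqref{eq:mgf} and averaging gives
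\[
\E\big[\mathbf 1_\Omega\,e^{\mu\|\Xi\|_\Sigma^2}\big]\le\E\,e^{C_1\mu\langle G,\Sigma^2G\rangle}\le e^{2C_1\mu\|\Sigma\|_2^2}.
\]
Taking $y=\Sigma\beta$ in \eqref{eq:bias} gives $\|\beta\|_\Sigma\le C\sqrt\lambda\|\Sigma\|_\infty$. By Markov's inequality, on $\Omega$ and outside an event of probability $e^{-\lambda}$,
\begin{equation}\label{eq:norm}
\|\widehat g-g\|_\Sigma\le C\big(\|\Sigma\|_2+\sqrt\lambda\,\|\Sigma\|_\infty\big).
\end{equation}

{\bfseries\noindent Step 2: The statistic.} We have
\[
\langle\widehat g,\widehat g'\rangle-\|g\|_Q^2=\langle\widehat g-g,g\rangle+\langle\widehat g'-g,\widehat g\rangle .
\]
Apply \eqref{eq:lin} to the first run with $y=g$. Apply it to the second run with $y=\widehat g$, conditionally on $\cG_{N\tau+1}$. By \eqref{eq:norm} and \eqref{eq:size}, on $\Omega\cap\Omega'$ and outside an event of probability $5e^{-\lambda}$,
\begin{equation}\label{eq:stat}
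\big|\langle\widehat g,\widehat g'\rangle-\|g\|_Q^2\big|\le C\sqrt\lambda\big(\|g\|_\Sigma+\|\widehat g-g\|_\Sigma\big)\le C_2\big(q^{-d}\|g\|_Q+q^{-2d}\big).
\end{equation}
This defines the constant $C_2$ of Section \ref{sec:scheme} in terms of $C_0$.

If $j\notin\cP$, then $g=0$. Outside the exceptional event, $(S,j)$ is then not flagged, whether or not $\Omega\cap\Omega'$ occurs.

If $j\in\cP$, then $\Omega\cap\Omega'$ fails with probability at most $2e^{-\lambda}\dim\cV$, by Lemma \ref{lem:weights}(b) applied to each run. By Lemma \ref{lem:approx}, $\|g\|_Q\ge(C_*-C)q^{-d}$. For large $C_*$, \eqref{eq:stat} shows that $(S,j)$ is flagged.

{\bfseries\noindent Step 3: Union bound.} There are at most $Cp^{2s}$ pairs, and $\dim\cV\le Cn\le Cp$. The exceptional events have total probability at most $Cp^{2s+1-C_0}$, with $C$ independent of $C_0$. Choose $C_0$ so that this is at most $1/p$. Outside these events, a pair with $S\supseteq\cP$ is flagged exactly when $j\in\cP$.

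The set $\cP$ is then accepted. A set $A$ that omits some $j\in\cP$ is not accepted, because $(A\cup\cP,j)$ is flagged. So $\cP$ is the unique smallest accepted set.\qed

\subsection{Proof of Theorem \ref{thm:sel}(b)}

Use the network \eqref{eq:net} with standard Gaussian $\epsilon_p$. Reveal all coordinates other than the target at all times, which can only help the selector. Their law does not depend on the links $f_j$. Given them, the $n+1$ observed values of the target are independent.

{\bfseries\noindent Step 1: The prior.} Put $q=\qs$ and $x=\log p$. By the definition of $q$, there are finite numbers $0\le\bar w_k\le w_k$, $k\le q$, with $\sqrt x\|\bar w\|_2+x\|\bar w\|_\infty=nq^{-2d}$. Restrict $\bar w$ to a class $A$ on which this norm is at least $nq^{-2d}/8$. Note that $\bar w_k\psi(\zeta_k)\le1$. For a small constant $c_0\le1$, define $\mathbf t=(t_k)_{k\in A}$ as follows.
\begin{itemize}
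\item[(i)] If $x\|\bar w\|_\infty\ge\sqrt x\|\bar w\|_2$, let $t_k^2=c_0x\bar w_k/n$ at one index maximizing $\bar w_k$, and $t_k=0$ elsewhere.
\item[(ii)] Otherwise, let $t_k^2=c_0\sqrt x\,\bar w_k^2/(n\|\bar w\|_2)$.
\end{itemize}
In both cases $c_0q^{-2d}/16\le\|\mathbf t\|_2^2\le c_0q^{-2d}$. Draw $\theta_k\sim N(0,t_k^2)$ independently. For $3\le j<p$, let $\Pb_j$ be the mixture law of the data when $f_2=g_\theta$, $f_j=-g_\theta$ and the other links into the target vanish. Let $\Pb_0$ be the law when all these links vanish.

{\bfseries\noindent Step 2: Divergence.} Consider the $n+1$ i.i.d.\ vectors
\[
z[u]=\big(t_k\{\cos\zeta_kX_2[u]-\cos\zeta_kX_j[u]\}\big)_{k\in A},\qquad-1\le u<n .
\]
Put $\widehat H=\sum_uz[u]z[u]^\top$ and $H=\E z[0]z[0]^\top$. Given the design, the target vector under $\Pb_j$ is centered Gaussian. Its covariance is the identity plus the Gram matrix of the $z[u]$. Hence
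\[
\mathrm{KL}(\Pb_j\|\Pb_0)=\tfrac12\E\big\{\tr\widehat H-\log\det(\mathrm{Id}+\widehat H)\big\}\le\min\big\{\E\tr\widehat H,\ \E\|\widehat H\|_2^2\big\}.
\]
Lemma \ref{lem:cos} gives $0\preceq H\preceq C\operatorname{diag}(t_k^2\psi(\zeta_k))$. In case (i), it follows that $\E\tr\widehat H\le Cc_0x$.

In case (ii), it follows that $\|H\|_2\le Cc_0\sqrt x/n$. Also $\|z[0]\|_2^2\le4q^{-2d}$ and $\tr H\le\sqrt q\|H\|_2$, so $\E\|z[0]\|_2^4\le4\|H\|_2$. Therefore
\[
\E\|\widehat H\|_2^2\le(n+1)^2\|H\|_2^2+4(n+1)\|H\|_2\le Cc_0x .
\]

{\bfseries\noindent Step 3: Conclusion.} Let $j$ be uniform on $\{3,\dots,p-1\}$. By Fano's inequality \cite{Tsy}, any selector misses $\{2,j\}$ with probability at least
\[
1-\frac{Cc_0\log p+\log2}{\log(p-3)}\ge0.7,
\]
for $p\ge20$ and small $c_0$.

Markov's inequality gives $\Pb(\|\theta\|_2^2>10\|\mathbf t\|_2^2)\le0.1$. The bound $\E e^{-\mu\|\theta\|_2^2}\le(1+2\mu\|\mathbf t\|_2^2)^{-1/2}$ with $\mu=150/\|\mathbf t\|_2^2$ gives
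\[
\Pb\big(\|\theta\|_2^2<\|\mathbf t\|_2^2/300\big)\le\sqrt{e/300}<0.096 .
\]
For all other $\theta$ and small $c_0$, Lemma \ref{lem:cos} shows that $g_\theta\in\cF$ and $\Var_Q(g_\theta)\ge c_*^2q^{-2d}$. For one such pair $(j,\theta)$, the error probability is at least $0.504$.\qed

\subsection{Proof of Theorem \ref{thm:est}}

{\bfseries\noindent Upper bound.} If $\qe=1$, use the zero estimator. Otherwise take $q=\qe$, $\lambda=1$ and $S=\cP$, and let $\widehat f_j=\widehat g$ for each $j\in\cP$. The last sum in \eqref{eq:err} is a martingale, and $\E\xi_b^2\le1$. So Lemmas \ref{lem:approx} and \ref{lem:weights}(a) give $\E\langle\widehat g-\sT f_j,y\rangle^2\le C\|y\|_\Sigma^2$. Sum over an orthonormal basis of $\cV$, and use Lemma \ref{lem:spec} with $W_1(q-1)<n(q-1)^{-2d}$:
\[
\E\|\widehat g-\sT f_j\|_Q^2\le C\|\Sigma\|_1\le Cq^{-2d}.
\]
Lemma \ref{lem:approx} now gives the first claim.

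For unknown $\cP$, use $S=\widehat\cP$. Project each estimate onto a ball of constant radius in $\cV$ that contains $\sT\cF$. On $\{\widehat\cP=\cP\}$ the previous bound applies. The complement adds at most $C/p\le C/n\le Cq^{-2d}$ to the risk.

{\bfseries\noindent Lower bound.} We use Assouad's method \cite{Tsy} in the network \eqref{eq:net}, again revealing all other coordinates. Let $\epsilon_p$ have density proportional to $(1-x^2)_+^2$. The square root of this density is Lipschitz with compact support. So the squared Hellinger distance between two shifts at distance $u$ is at most $Cu^2$.

Let $q=\qe$. Choose a class $A$ and finite numbers $0\le\bar w_k\le w_k$ with $nq^{-2d}/8\le\sum_{k\in A}\bar w_k\le nq^{-2d}$. Put $t_k^2=c_0\bar w_k/n$ and $\theta_k=\varsigma_kt_k$, with independent fair signs $\varsigma_k$. Let $f_0(x)=c_1x\chi_0(x)$, where $c_1$ is chosen so that $2f_0\in\cF$, and set
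\[
f_2=f_0+g_\theta,\qquad f_3=f_0-g_\theta .
\]
For small $c_0$, Lemma \ref{lem:cos} shows that all these models lie in $\fM(\nu,c)$. They share the parent set $\{2,3\}$.

By the same lemma, flipping $\varsigma_k$ changes the regression function by at most $Ct_k^2\psi(\zeta_k)\le Cc_0/n$ in mean square. Squared Hellinger distance is subadditive over the $n+1$ responses. For small $c_0$, neighboring laws are therefore within $1/2$ in total variation, and any estimator of $\varsigma_k$ errs with probability at least $1/4$.

Given $\widehat f_2$, let $\widehat\varsigma$ index the candidate closest to it in the seminorm $\Var_Q^{1/2}$. The triangle inequality and Lemma \ref{lem:cos} give
\[
\E\Var_Q(\widehat f_2-f_2)\ge c\,\E\sum_{k\in A}t_k^2\mathbf 1(\widehat\varsigma_k\ne\varsigma_k)\ge\frac c4\|\mathbf t\|_2^2\ge c'q^{-2d}.\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:holder}}

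In both priors the $\theta_k$ are independent and sub-Gaussian with scales $t_k$. With probability at least $0.997$, for all integers $0\le u\le l+1$,
\[
\sup_{|x|\le B}|P_\theta^{(u)}(x)|\le Cq^u\|\mathbf t\|_2\sqrt{\log(2q)} .
\]
This is the Salem--Zygmund argument. Take a union bound over a grid of mesh $q^{-2}$, and use $|P_\theta^{(u+1)}|\le Cq^{u+3/2}\|\theta\|_2$ between grid points, with Markov's inequality for $\|\theta\|_2$. By interpolation, $g_\theta^{(l)}$ then has H\"older constant at most $Cq^d\|\mathbf t\|_2\sqrt{\log(2q)}$.

Divide $\mathbf t$ by $\sqrt{\log(2q)}$, and decrease $c_0$ and $c_1$ if necessary. The divergence bounds remain valid. Discarding prior mass $0.003$ leaves a selection error above $1/2$. It also leaves a mean weighted Hamming loss above $\|\mathbf t\|_2^2/5$, since that loss never exceeds $\|\mathbf t\|_2^2$.

Under the two additional conditions we have $W_\infty(q)\log p\gtrsim nq^{-2d}$ and $W_\infty(q)\gtrsim nq^{-2d}$ respectively. Both proofs can then be run with a single frequency. In that case $|P_\theta^{(u)}|\le(2q)^u\|\theta\|_2$, and no logarithm is needed.\qed

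\subsection{Proof of Corollary \ref{cor:iff}}

Under Cram\'er's condition $W_r(q)\asymp q^{1/r}$, which gives \eqref{eq:wn}. If the condition fails, then for any $K\ge2$ there is a $q$ with $W_\infty(q)\ge K$. Take $p=\lceil\exp(nq^{-2d}/K)\rceil$ and let $n\to\infty$. Then $\qs\le q$, whereas $\rho_{\rm wn}^2\to q^{-2d}/K$. This proves (a).

For (b), we always have $W_1(q)\ge q$. If $W_1(q)=O(q)$, then $\qe\asymp n^{1/(2d+1)}$. If instead $W_1(q)\ge Kq$ for a large $K$, take $n=\lfloor Kq^{2d+1}\rfloor$. Then $\qe\le q$, so $\qe^{-2d}\ge(K/2)^{2d/(2d+1)}n^{-2d/(2d+1)}$.\qed

\subsection{Proof of Corollary \ref{cor:atoms}}

Constants here depend on $\nu$. With $y=\omega(a_{m-1}-a_0)/(2\pi)$, formula \eqref{eq:psi} gives
\[
\psi(\omega)\asymp\dz y^2+\dz{y\vartheta}^2 .
\]
Let $b$ be an integer nearest to $y$. Then $\psi(\omega)\gtrsim\dz{b\vartheta}^2$, and the two sides have the same order when $y=b$. If $b=0$ and $\omega\ge1$, then $\psi(\omega)\gtrsim1$. So, up to constants, $W_r(q)$ lies between $V_r(cq)$ and $V_r(Cq)$, where
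\[
V_r(K)=\big\|(\dz{b\vartheta}^{-2})_{1\le b\le K}\big\|_r .
\]
Let $N_k$ be the number of $1\le b\le K$ with $\dz{b\vartheta}\le2^{-k}$. For $r\in\{1,2\}$ we have $V_r(K)^r\asymp\sum_{k\ge1}4^{rk}N_k$.

Dividing the torus into $2^{kD}$ cubes and applying the pigeonhole principle gives $N_k\ge K2^{-kD}-1$ for every $\vartheta$. In the other direction, suppose that $\dz{b\vartheta}\ge cb^{-\beta}$ for all $b\ge1$. Then the integers $b\ge0$ with $\dz{b\vartheta}\le2^{-k}$ are $c'2^{k/\beta}$-separated. Hence $N_k\le CK2^{-k/\beta}$, and $N_k=0$ once this bound is below one.

For badly approximable $\vartheta$ we take $\beta=1/D$ and obtain
\[
W_\infty(q)\asymp q^{2/D},\qquad W_r(q)\asymp\begin{cases}q^{2/D},&D<2r,\\(q\log2q)^{1/r},&D=2r,\\q^{1/r},&D>2r.\end{cases}
\]
The corresponding lower bounds hold for every $\vartheta$. The case $r=1$ gives the estimation rates. For $q\le n\le p$ we get
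\[
W_2(q)\sqrt{\log p}+W_\infty(q)\log p\asymp\sqrt{q\log p}+q^{2/D}\log p,
\]
which gives \eqref{eq:atoms}.

Finally, let $D\ge5$ and fix $\beta\in(1/D,1/4)$. By the Borel--Cantelli lemma, almost every $\vartheta$ satisfies $\dz{b\vartheta}\ge cb^{-\beta}$ for some $c>0$. Then $W_1(q)\asymp q$, $W_2(q)\asymp\sqrt q$ and $W_\infty(q)\lesssim q^{2\beta}$. The last norm contributes at most $(\log p/n)^{d/(d+\beta)}$ to the threshold. For $p\le n^{O(1)}$ this is negligible compared with $(\sqrt{\log p}/n)^{4d/(4d+1)}$.\qed

\end{document}
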